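\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}_{0}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE \bf A Converse Theorem for Razumikhin-type Control Barrier Families under Arbitrary or Order-Preserving Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a nonlinear system can be kept safe however large its delays are. We consider control-affine systems with finitely many time-varying point delays, a bounded safe set and a compact convex input set. The delays are either arbitrary or order-preserving ($\dot\tau\leq1$). We prove that a safe controller exists for each delay bound, with a robustness margin independent of that bound, if and only if the system has a finite family of Razumikhin-type control barrier functions. The family yields one controller for all delays of the class, including unbounded ones. A single function is not enough: for order-preserving delays, the size of the smallest family has no primitive recursive bound, already in dimension three. For constant delays, and for $|\dot\tau|\leq\mu<1$, we show that no algorithmically checkable certificate is both necessary and sufficient.
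\end{abstract}

\section{Introduction}

Control barrier functions turn the safety of a dynamical system into an inequality on its state space \cite{Ames}. For delay-free systems, their use is supported by converse theorems: under suitable robustness or compatibility assumptions, safety implies that a certificate exists \cite{Ratschan, Liu, MengLiu}. Such a theorem tells the designer that the class of certificates being searched is large enough.

For time-delay systems, there are barrier functionals on the space of histories \cite{Prajna, Kiss} and the control barrier-Razumikhin functions (CBRFs) introduced by Ren \cite{Ren}; see also \cite{RJD} and the earlier invariance conditions of \cite{Seifert}. A CBRF is a function on $\R^{n}$, and its boundary condition does not involve the size of the delay. It is therefore the natural tool when no delay bound is known. However, the results of \cite{Ren, RJD} are sufficient conditions. They leave open whether delay-independent safety can always be certified in finite dimensions. Invariant families of sets in discrete time \cite{Rakovic} and symbolic models \cite{Pola} do not settle this question, since they are built for a given delay bound.

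We answer it for control-affine systems with point delays, a bounded safe set and a compact convex input set. The delays are either arbitrary or order-preserving. The latter means that $t-\tau(t)$ never decreases, as in transport, sample-and-hold, and networks that discard outdated packets. Our contributions are as follows.
\begin{enumerate}[(i)]
\item We define finite families of CBRFs and derive from any such family one controller that is safe for all delays of the class (Theorem \ref{thm-1}).
\item We prove the converse. If for each delay bound some causal controller is safe, with a margin independent of the bound, then a finite family exists (Theorem \ref{thm-2}). No stability, monotonicity or controllability is assumed.
\item We show that for order-preserving delays the size of the family has no primitive recursive bound (Theorem \ref{thm-3}). For constant or slowly varying delays, no converse theorem with checkable certificates is possible (Theorem \ref{thm-4}).
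\end{enumerate}
To our knowledge, (ii) is the first converse barrier theorem for delay-independent safety of nonlinear continuous-time systems.

The key observation is that an order-preserving delay reads the past trajectory like a queue that may lose and repeat its contents. For finite automata with lossy queues, Higman's lemma \cite{Higman} gives decidability of safety \cite{AJ} and of safety games \cite{ABO}, and finite descriptions of invariants \cite{ACBJ}. The complexity is not primitive recursive \cite{Schnoebelen}, and perfect queues are undecidable \cite{Brand}. We borrow these ideas and connect them to differential inequalities through a variant of extremal aiming \cite{KS}. The switching between local functions is in the spirit of patchy Lyapunov functions \cite{GPT}.

Section \ref{sec-2} formulates the problem and Section \ref{sec-3} states the results. Section \ref{sec-4} gives an example and Section \ref{sec-5} concludes. The theorems are proved in the Appendix.

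\section{Preliminaries}
\label{sec-2}

We write $\R^{+}:=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\infty}$ for the maximum norm, and $\dist(x,A)$ for the distance from $x$ to $A$, with $\dist(x,\varnothing)=\infty$. For a finite set $A$, $A^{*}$ is the set of finite words over $A$, including the empty word. Juxtaposition of words, or of sets of words, denotes concatenation.

\subsection{Time-Delay Control Systems}

Consider the system
\begin{align}
\label{eq-sys}
\begin{aligned}
\dot x(t)&=F(x(t),y(t),u(t))+d(t), && t\geq0,\\
x(t)&=\xi(t), && t\leq0,
\end{aligned}
\end{align}
where $x\in\R^{n}$, $F(x,y,u):=f(x,y)+g(x,y)u$, and $y=(y_{1},\ldots,y_{p})$ collects the delayed states
\begin{align*}
y_{j}(t):=x(\sigma_{j}(t)),\qquad \sigma_{j}(t):=t-\tau_{j}(t).
\end{align*}
The following assumptions hold throughout. The maps $f,g$ are locally Lipschitz. The input set $\U\subset\R^{m}$ is nonempty, compact and convex. The unsafe set $\D\subset\R^{n}$ is open and has a bounded complement. The initial history $\xi$ is piecewise continuous with values in a nonempty compact set $\X$. The disturbance $d$ and the delays $\tau_{j}:\R^{+}\to\R^{+}$ are measurable.

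We work with one of two classes of delays. \emph{Free} delays have no further restriction. \emph{Ordered} delays are those for which every $\sigma_{j}$ is nondecreasing; for differentiable delays this means $\dot\tau_{j}\leq1$.

A \emph{scenario} is a triple $(\xi,\tau,d)$ with $\tau$ in the chosen class. A \emph{controller} assigns to each scenario a measurable input with values in $\U$, whose restriction to $[0,t]$ depends only on $\xi$ and on $(\tau,d)$ over $[0,t]$. This covers feedback of the history, dynamic and sampled controllers, and controllers that measure the delays and the disturbance.

\begin{definition}
\label{def-1}
The system \eqref{eq-sys} is \emph{delay-independently safe (DI-safe) with margin $\eps>0$} if, for every $\Delta>0$, there is a controller with the following property. In every scenario with $\|d(t)\|\leq\eps$ and with continuous delays bounded by $\Delta$, the solution exists on $\R^{+}$ and
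\begin{align}
\label{eq-safe}
\dist(x(t),\D)\geq\eps\qquad\text{for all }t\geq0.
\end{align}
It is \emph{DI-safe} if this holds for some $\eps>0$.
\end{definition}

The controller in Definition \ref{def-1} may depend on $\Delta$, but the margin may not. The case $g=0$ is safety verification.

\section{Main Results}
\label{sec-3}

We first define the certificates and construct a controller from them. We then state the converse theorem, and finally examine its limits.

\subsection{Control Barrier-Razumikhin Families}

Consider a history that lies in $\{B\leq0\}$ and ends where $B=0$. On such a history, the CBRF inequality of \cite[Definition 5]{Ren} reduces to
\begin{align}
\label{eq-raz}
\min_{u\in\U}\nabla B(x)^{\top}F(x,y,u)<0.
\end{align}
Here the one set $\{B\leq0\}$ confines both the current state and the past. We separate these roles, and we also record the order in which the past was traversed.

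A \emph{chain} of length $r\geq1$ is a list $\K=(K_{1},\ldots,K_{r})$ of compact subsets of $\R^{n}$. Its \emph{tails} are the chains $(K_{i},\ldots,K_{r})$, $1\leq i\leq r$. A path $\psi$ on an interval \emph{follows} $\K$ if $\psi(s)\in K_{\iota(s)}$ for some nondecreasing index map $\iota$. We write $\K\preceq\K'$ if $K_{i}\subseteq K'_{\kappa(i)}$ for all $i$ and some nondecreasing $\kappa$. In that case, every path that follows $\K$ also follows $\K'$.

\begin{definition}
\label{def-2}
A \emph{control barrier-Razumikhin family (CBR family)} consists of a finite set $Q$ of modes and, for each $q\in Q$, a continuously differentiable $B_{q}:\R^{n}\to\R$ and chains $\K_{q,1},\ldots,\K_{q,p}$. The last set of each chain $\K_{q,j}$ contains $\mathbb{S}_{q}:=\{B_{q}\leq0\}$. For free delays, all chains have length one. The following conditions are required.
\begin{enumerate}[(i)]
\item $\mathbb{S}_{q}\cap\overline{\D}=\varnothing$ for all $q$.
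\item For each $x\in\X$ there is $q$ with $B_{q}(x)<0$ and $(\X)\preceq\K_{q,j}$ for all $j$.
\item Let $B_{q}(x)=0$. For each $j$, let $\T_{j}$ be a tail of $\K_{q,j}$ and let $y_{j}$ lie in the first set of $\T_{j}$. Then \eqref{eq-raz} holds for $B_{q}$, or there is $q'\in Q$ with
\begin{align}
\label{eq-succ}
B_{q'}(x)<0,\qquad \T_{j}\preceq\K_{q',j}\quad\text{for all }j.
\end{align}
\end{enumerate}
The \emph{size} of the family is the sum of the lengths of its chains.
\end{definition}

In mode $q$, the chain $\K_{q,j}$ describes the part of the past that the $j$th delay can still reach. Condition (iii) allows the state to leave $\mathbb{S}_{q}$ only if another mode can take over with what remains of that past. With one mode and the chains $(\mathbb{S}_{q})$, condition (iii) is exactly the CBRF boundary condition. All conditions are pointwise in $(x,y)$, and none involves a delay bound.

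\begin{theorem}
\label{thm-1}
Let the delays be free or ordered, and let \eqref{eq-sys} have a CBR family. Then there are $\eps>0$ and one controller that ensures \eqref{eq-safe} in every scenario with $\|d(t)\|\leq\eps$, even for discontinuous or unbounded delays. It has the form
\begin{align*}
u(t)=u_{q(t)}(x(t),y(t)),
\end{align*}
with smooth maps $u_{q}$ and finitely many switches in bounded time. If the delays are free or $p=1$, then $q(0)$ depends only on $x(0)$, and the switching depends only on the current mode and the current state.
\end{theorem}

In the last case, the controller is a finite automaton with a static feedback in each mode. It stores no trajectory and does not measure $\tau$. The proof is in Appendix \ref{app-1}.

\subsection{The Converse Theorem}

The next theorem is our main result. It is proved in Appendix \ref{app-2}.

\begin{theorem}
\label{thm-2}
Let the delays be free or ordered. Under the assumptions of Section \ref{sec-2}, the system \eqref{eq-sys} is DI-safe if and only if it has a CBR family. In that case one can take $B_{q}(x)=\|x-z_{q}\|^{2}-\lambda^{2}$, and chains whose sets are finite unions of closed balls, with all centers and radii rational.
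\end{theorem}

Together, Theorems \ref{thm-1} and \ref{thm-2} exchange the quantifiers in Definition \ref{def-1}. Controllers tailored to each delay bound, with unlimited memory, can be replaced by one controller for all delays, at the price of a smaller margin.

Say that the system has \emph{semialgebraic data} if $\D$, $\X$, $\U$ and the graphs of $f,g$ are given by semialgebraic formulas with rational coefficients.

\begin{corollary}
\label{cor-1}
For free or ordered delays, there is an algorithm that takes a system as in Section \ref{sec-2} with semialgebraic data, and halts with a CBR family exactly when the system is DI-safe.
\end{corollary}

Indeed, the rational families in Theorem \ref{thm-2} can be enumerated. For each candidate, Definition \ref{def-2} is a first-order sentence over the reals, which is decidable \cite{Tarski}.

\subsection{Limits of the Converse Theorem}

For free delays, the proof of Theorem \ref{thm-2} gives at most $|Z|2^{p|Z|}$ modes, where $Z$ is a grid of explicit mesh. For ordered delays it gives no explicit bound, and the next theorem explains why. Given $c>0$, let $\mathcal{S}_{N}$ be the class of systems with $n=3$, $g=0$, one ordered delay, $\X$ a point, $\R^{3}\setminus\D\subseteq[-1,N+1]^{3}$, and $f$ bounded by $c$ and $c$-Lipschitz.

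\begin{theorem}
\label{thm-3}
There are constants $c,\eps_{0}>0$ such that, for every primitive recursive function $\Psi$, the following hold.
\begin{enumerate}[(i)]
\item For some $N$, a system in $\mathcal{S}_{N}$ is DI-safe with margin $\eps_{0}$, but all its CBR families have size greater than $\Psi(N)$.
\item For some $N$, a system in $\mathcal{S}_{N}$ is not DI-safe, but satisfies \eqref{eq-safe} with $\eps=\eps_{0}$ whenever $\tau\leq\Psi(N)$ and $\|d(t)\|\leq\eps_{0}$.
\end{enumerate}
\end{theorem}

For example, $\Psi(N)$ may be a tower of $N$ exponentials. Part (i) allows arbitrary functions $B_{q}$ and arbitrary compact sets in the chains. Part (ii) shows that the first harmful delay can be just as large. The proof is in Appendix \ref{app-3}.

Theorem \ref{thm-2} uses the fact that a delay may decrease quickly and so skip part of the past. To see that this matters, apply Definition \ref{def-1} to the class of delays with Lipschitz constant $\mu$. The case $\mu=0$ is that of constant delays.

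\begin{theorem}
\label{thm-4}
Fix $\mu\in[0,1)$. From any Turing machine one can compute a system with $n=4$, $p=1$, $g=0$ and semialgebraic data that is DI-safe for $\mu$-Lipschitz delays if and only if the machine does not halt on the blank tape.
\end{theorem}

For this class, the DI-safe systems are therefore not recursively enumerable. Hence no kind of finite, algorithmically checkable certificate, whether of Razumikhin or Krasovskii type, is both necessary and sufficient. The proof is in Appendix \ref{app-4}.

\section{Illustrative Example}
\label{sec-4}

Consider a lightly damped oscillator $\zeta=x_{1}+\mathrm{i}x_{2}$ that tracks a delayed set point $r=x_{3}$:
\begin{align*}
\dot\zeta=(\mathrm{i}-a)\big(\zeta-r(t-\tau(t))\big),\quad \dot r=1-r,\quad a=0.05.
\end{align*}
Let $\X=\{0\}$ and $\D=\{|\zeta|>5\}\cup\{|r|>2\}$.

A free delay can excite the resonance. Fix $T>0$, and set $\tau(t)=0$ when $\cos(T-t)>0$ and $\tau(t)=t$ otherwise. Then
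\begin{align*}
|\zeta(T)|\geq\int_{0}^{T}e^{-a\theta}\max\{\cos\theta,0\}(1-e^{\theta-T})\,d\theta.
\end{align*}
As $T\to\infty$, the integral tends to a number that is at least $e^{-a\pi/2}\coth(\pi a)>5.8$. By Theorem \ref{thm-1}, there is no family whose chains have length one. In particular, no single CBRF certifies this system.

For ordered delays, a family exists. For integers $0\leq k\leq l\leq10$, put $c_{k}=k/10$ and
\begin{align*}
K_{k}&=\{|\zeta|\leq4,\ |r-c_{k}|\leq0.06\},\\
C_{kl}&=\{|\zeta-c_{k}|\leq1.3+0.11k+0.01l,\\
&\qquad |r-c_{l}|\leq0.055+0.0005k\}.
\end{align*}
Mode $(k,l)$ has the cylinder $C_{kl}\subseteq K_{l}$ and the chain $(K_{k},\ldots,K_{l})$. For a proper tail, mode $(k+1,l)$ can take over, since $C_{kl}$ lies in the interior of $C_{k+1,l}$. For the full chain we have $y\in K_{k}$, so on the lateral face
\begin{align*}
\tfrac{d}{dt}|\zeta-c_{k}|\leq-0.05\cdot1.3+1.01\cdot0.06<0.
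\end{align*}
The field points strictly inward on the lower face, and also on the upper face if $l=10$. If $l<10$, the upper face lies in the interior of $C_{k,l+1}$, which takes over.

It remains to round the edges. Write $C_{kl}=\{\max_{i}b_{i}\leq0\}$ with one smooth defining function $b_{i}$ for each face, and set $B_{kl}=\beta^{-1}\log\sum_{i}e^{\beta b_{i}}$. As $\beta\to\infty$, $B_{kl}$ tends uniformly to $\max_{i}b_{i}$ from above, and the limits of its gradients are convex combinations of active gradients. All the conditions checked above are strict, so by compactness Definition \ref{def-2} holds for large $\beta$. The oscillator is thus robustly safe for every ordered delay.

\section{Conclusion}
\label{sec-5}

For control-affine systems with free or ordered point delays, a bounded safe set and a compact convex input set, finite families of CBRFs characterize safety with a margin independent of the delay bound. For ordered delays these families can be extremely large, and for constant delays no checkable characterization exists. Our results do not cover the stabilization objective of \cite{Ren}, distributed delays, or necessity under a one-sided bound $\dot\tau\leq\mu$ with $\mu\neq1$.

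\appendix

\subsection{Technical Lemma}

Let $Z\subset\R^{n}$ be finite, and let $v,w\in Z^{*}$. In the ordered case, write $v\sqsubseteq w$ if $v_{i}=w_{\kappa(i)}$ for all $i$ and some nondecreasing $\kappa$. In the free case, allow any map $\kappa$. Extend $\sqsubseteq$ componentwise to $p$-tuples of words. A set of tuples is \emph{lower} if, with $w$, it contains every $v\sqsubseteq w$.

A \emph{product} is an expression $A_{1}^{*}\cdots A_{r}^{*}$ with $A_{i}\subseteq Z$, where $r=1$ in the free case. Its chain is $(A_{1},\ldots,A_{r})$. A \emph{box} is a Cartesian product of $p$ products, and $\preceq$ is applied to boxes through their chains, componentwise.

Higman's lemma \cite{Higman} states that, in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. The following consequences are variants of known facts \cite{ACBJ}.

\begin{lemma}
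\label{lem-1}
\begin{enumerate}[(a)]
\item Every decreasing sequence of lower sets is eventually constant.
\item Every lower set is a finite union of boxes.
\item Let $P$ be a box whose sets $A_{i}$ are nonempty. If $P$ is contained in a finite union of boxes, then $P\preceq P'$ for one of these boxes $P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise there are lower sets $\Lg_{1}\supsetneq\Lg_{2}\supsetneq\cdots$ and tuples $w^{k}\in\Lg_{k}\setminus\Lg_{k+1}$. Write each tuple as one word with $p-1$ separators. Higman's lemma gives $k<l$ with $w^{k}\sqsubseteq w^{l}$. Since $w^{l}\in\Lg_{k+1}$, we get $w^{k}\in\Lg_{k+1}$, a contradiction.

(b) A lower set $\Lg$ is the intersection of the lower sets $N(v):=\{w:v\not\sqsubseteq w\}$ over $v\notin\Lg$. By (a), finitely many of them suffice. So it is enough to show that each $N(v)$, and each intersection of two boxes, is a finite union of boxes. Both statements reduce to $p=1$.

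If $v$ is empty, then so is $N(v)$. In the free case, $N(v)=\bigcup_{i}(Z\setminus\{v_{i}\})^{*}$ and $A^{*}\cap C^{*}=(A\cap C)^{*}$. In the ordered case, we may assume that adjacent letters of $v=v_{1}\cdots v_{l}$ differ. Then
\begin{align*}
N(v)=(Z\setminus\{v_{1}\})^{*}\cdots(Z\setminus\{v_{l}\})^{*}.
\end{align*}
Indeed, a word in $N(v)$ is split in this way by cutting before the first $v_{1}$, before the next $v_{2}$, and so on. Conversely, if $v$ were embedded in a word of this product, then by induction $v_{i}$ would lie in a factor of index greater than $i$, which is impossible for $i=l$. Finally, $A_{1}^{*}\cdots A_{r}^{*}\cap C_{1}^{*}\cdots C_{s}^{*}$ is the union of the products $(A_{i_{1}}\cap C_{k_{1}})^{*}\cdots(A_{i_{l}}\cap C_{k_{l}})^{*}$ over all sequences of distinct index pairs that are nondecreasing in both entries.

(c) Let $s$ bound the lengths of the chains of the covering boxes. For each component $A_{1}^{*}\cdots A_{r}^{*}$ of $P$, form the word $e_{1}^{s}\cdots e_{r}^{s}$, where $e_{i}$ lists the elements of $A_{i}$. The tuple of these words lies in some covering box $P'$. Splitting one of the words according to $P'$ takes at most $s-1$ cuts. So, for each $i$, some copy of $e_{i}$ lies within a single factor, of index $\kappa(i)$ say. Then $\kappa$ is nondecreasing and $A_{i}\subseteq A'_{\kappa(i)}$.
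\end{proof}

\subsection{Proof of Theorem \ref{thm-1}}
\label{app-1}

\emph{Feedbacks.} Let $\T=(\T_{1},\ldots,\T_{p})$ be a choice of tails in mode $q$, and let $Y(\T)$ be the Cartesian product of their first sets. For $\delta\geq0$, call $q'$ a \emph{$\delta$-successor of $\T$ at $x$} if \eqref{eq-succ} holds with $B_{q'}(x)<-\delta$. Let $\Gamma_{q}^{\delta}$ be the set of $(x,y)$ such that $B_{q}(x)=0$ and $y\in Y(\T)$ for some $\T$ with no $\delta$-successor at $x$. These sets are compact, and they decrease to $\Gamma_{q}^{0}$ as $\delta\downarrow0$.

By condition (iii), inequality \eqref{eq-raz} holds on $\Gamma_{q}^{0}$. Since $F$ is affine in $u$ and $\U$ is convex, a partition of unity gives a smooth $u_{q}:\R^{n}\times\R^{np}\to\U$ such that
\begin{align*}
G_{q}(x,y):=\nabla B_{q}(x)^{\top}F(x,y,u_{q}(x,y))
\end{align*}
is negative on $\Gamma_{q}^{0}$. By compactness, there are $\delta,\alpha>0$ with $G_{q}\leq-2\alpha$ on $\Gamma_{q}^{\delta}$ for all $q$. Choose $\eps>0$ such that $\eps\|\nabla B_{q}(x)\|\leq\alpha$ and $\dist(x,\D)\geq\eps$ for all $q$ and all $x\in\mathbb{S}_{q}$.

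\emph{Invariant.} Let $I_{j}(t):=[\sigma_{j}(t),t]$ for ordered delays, and $I_{j}(t):=(-\infty,t]$ for free delays. We maintain the property
\begin{align}
\label{eq-inv}
B_{q}(x(t))<0,\qquad x|_{I_{j}(t)}\text{ follows }\K_{q,j}\text{ for all }j.
\end{align}
By condition (ii), it holds at $t=0$ for a mode determined by $x(0)$.

Suppose that \eqref{eq-inv} holds at $t_{0}$, with index maps $\iota_{j}$. Apply $u_{q}$ until the first time $t_{1}$ at which $B_{q}(x(t_{1}))=0$. The solution exists and is unique until then, because the right-hand side is locally Lipschitz and $\mathbb{S}_{q}$ is compact. Extend $\iota_{j}$ beyond $t_{0}$ by the last index of the chain. This shows that \eqref{eq-inv} holds on $[t_{0},t_{1})$. If $t_{1}=\infty$, we are done.

Let $t_{1}<\infty$. The map $t\mapsto\iota_{j}(\sigma_{j}(t))$ is nondecreasing, so it equals a constant $i_{j}$ just before $t_{1}$. Let $\T_{j}$ be the tail that starts at $i_{j}$. Then $y(t)\in Y(\T)$ just before $t_{1}$, and $x|_{I_{j}(t_{1})}$ follows $\T_{j}$.

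Suppose that $\T$ has no $\delta$-successor at $x(t_{1})$. Then $G_{q}(x(t_{1}),y)\leq-2\alpha$ for all $y\in Y(\T)$. By uniform continuity, $\frac{d}{dt}B_{q}(x(t))<0$ almost everywhere just before $t_{1}$. This contradicts $B_{q}(x(t))<0=B_{q}(x(t_{1}))$. Hence a $\delta$-successor exists, and it satisfies \eqref{eq-inv} at $t_{1}$.

\emph{Switching.} At $t_{1}$, switch to the first mode $q'$, in a fixed ordering of $Q$, that satisfies \eqref{eq-inv} and $B_{q'}(x(t_{1}))<-\delta$. This rule is causal. The derivative of $B_{q'}(x(t))$ is uniformly bounded, so successive switches are separated by a fixed positive time. Thus \eqref{eq-inv} holds for all $t\geq0$, and \eqref{eq-safe} follows.

If the delays are free or $p=1$, use the following rule instead. Among the choices of tails that have a $\delta$-successor at $x(t_{1})$, take the longest one, $\T'$, and switch to such a successor $q'$. The actual choice $\T$ is among these, so $\T_{j}\preceq\T'_{j}\preceq\K_{q',j}$. Hence \eqref{eq-inv} is preserved, and the rule uses only $q$ and $x(t_{1})$.

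\subsection{Proof of Theorem \ref{thm-2}}
\label{app-2}

Sufficiency follows from Theorem \ref{thm-1}. For necessity, let the system be DI-safe with margin $\eps\leq1$, and fix a controller $\mathcal{C}_{\Delta}$ for each $\Delta$. A \emph{$\Delta$-solution} is a solution under $\mathcal{C}_{\Delta}$ in a scenario allowed by Definition \ref{def-1}. Every $\Delta$-solution, including its initial history, lies in the compact set $S:=\{x:\dist(x,\D)\geq\eps\}$.

\emph{Step 1: Constants.} Choose $M,\Lambda\geq1$ such that, for arguments $x,y_{j}\notin\D$ and $u\in\U$, we have $\|F\|+\eps\leq M$, and $F$ is $\Lambda$-Lipschitz in $(x,y)$ for the norm $\max\{\|x\|,\|y_{1}\|,\ldots,\|y_{p}\|\}$. Take a rational $\lambda\in(0,\eps/(4\Lambda)]$ and set
\begin{align*}
h:=\frac{\lambda\eps}{2M^{2}},\qquad \eta:=\frac{\lambda\eps^{2}}{32M^{2}},\qquad H:=h+\frac{\eta}{M}.
\end{align*}
Let $Z$ be a finite set of rational points such that each of the sets $Z$ and $S$ lies within distance $\eta$ of the other. Since $\lambda+\eta<\eps$, the closed balls of radius $\lambda$ centered in $Z$ do not meet $\overline{\D}$.

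\emph{Step 2: Recorded words.} For $z\in Z$ and an integer $\ell\geq0$, let $\Lg_{z}^{\ell}$ be the set of tuples of words $(w^{1},\ldots,w^{p})$ for which there are $\Delta>\ell H$, a $\Delta$-solution $\tilde x$ and $t\geq0$ such that:
\begin{itemize}
\item $\|\tilde x(t)-z\|\leq\eta$;
\item each letter $w^{j}_{i}$ is assigned a time $s^{j}_{i}\in[t-\Delta+\ell H,t]$ with $\|\tilde x(s^{j}_{i})-w^{j}_{i}\|\leq\eta$;
\item in the ordered case, $\sigma_{j}(t)\leq s^{j}_{1}\leq s^{j}_{2}\leq\cdots$.
\end{itemize}
Thus $\ell H$ is a reserve of time before any recorded point becomes too old to be read. The sets $\Lg_{z}^{\ell}$ are lower and decrease in $\ell$. By Lemma \ref{lem-1}(a), there is $\ell$ such that
\begin{align}
\label{eq-stab}
\Lg_{z}^{\ell+1}=\Lg_{z}^{\ell}=:\Lg_{z}\qquad\text{for all }z\in Z.
\end{align}

\emph{Step 3: The family.} By Lemma \ref{lem-1}(b), each $\Lg_{z}$ is a finite union of boxes. It is also closed under appending $z$ to any component, since this letter can be assigned the time $t$. We may therefore append the factor $\{z\}^{*}$ to every product in the ordered case, and add $z$ to its only set in the free case. We then delete the factors with empty sets.

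The modes are the pairs $q=(z,P)$, where $P$ is one of the resulting boxes of $\Lg_{z}$. Put $B_{q}(x):=\|x-z\|^{2}-\lambda^{2}$. Obtain $\K_{q,j}$ from the $j$th chain of $P$ by replacing each set with its closed $\lambda$-neighborhood. The last set contains $\mathbb{S}_{q}$, and condition (i) holds by Step 1.

For condition (ii), let $x\in\X$ and choose $z\in Z$ within $\eta$ of $x$. Let $Z_{0}$ consist of the points of $Z$ within $\eta$ of $\X$. Any tuple of words over $Z_{0}$ is recorded at $t=0$: take $\Delta=1+\ell H$, $\tau_{j}\equiv1$, and a piecewise constant history that runs through suitable points of $\X$ on $[-1,0)$ and ends at $x$. Hence $(Z_{0}^{*})^{p}\subseteq\Lg_{z}$. Lemma \ref{lem-1}(c) gives a mode $q=(z,P)$ with $(\X)\preceq\K_{q,j}$ for all $j$, and $B_{q}(x)\leq\eta^{2}-\lambda^{2}<0$.

\emph{Step 4: Condition (iii).} Let $q=(z,P)$ and $x=z+\lambda\nu$ with $\|\nu\|=1$. Take $\T$ and $y$ as in (iii), and suppose that \eqref{eq-raz} fails, that is,
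\begin{align}
\label{eq-fail}
\nu^{\top}F(x,y,u)\geq0\qquad\text{for all }u\in\U.
\end{align}
Let $P_{\T}\subseteq P$ be the box formed by the corresponding tails of $P$. We claim that
\begin{align}
\label{eq-cover}
P_{\T}\subseteq\bigcup\{\Lg_{z'}:z'\in Z,\ \|x-z'\|<\lambda\}.
\end{align}
Given the claim, Lemma \ref{lem-1}(c) yields a mode $q'=(z',P')$ with $\|x-z'\|<\lambda$ and $P_{\T}\preceq P'$. This implies \eqref{eq-succ} and finishes the proof.

To prove \eqref{eq-cover}, let $w\in P_{\T}$. For each $j$, choose a letter $a_{j}$ in the first set of the $j$th chain of $P_{\T}$ with $\|y_{j}-a_{j}\|\leq\lambda$. The tuple $(a_{1}w^{1},\ldots,a_{p}w^{p})$ lies in $P_{\T}$, and so in $\Lg_{z}^{\ell+1}$ by \eqref{eq-stab}. Let $\Delta$, $\tilde x$ and $t$ record it, and let $s_{j}$ be the time assigned to the first letter $a_{j}$.

Change the scenario after time $t$ as follows. Put $t':=t+\eta/M$. On $[t,t']$, move $\sigma_{j}$ linearly from $\sigma_{j}(t)$ to $s_{j}$. Hold it at $s_{j}$ on $[t',t+H]$, and keep $\tau_{j}$ constant afterwards. Set $d=\eps\nu$. The new delays are continuous and belong to the chosen class. They are bounded by $\Delta$, because $t+H-s_{j}\leq\Delta-\ell H$. By causality, the new $\Delta$-solution agrees with the old one up to time $t$, and we again call it $\tilde x$.

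We have $\|\tilde x(t')-z\|\leq2\eta$. On $[t',t+H]$, the state $\tilde x$ is within $\lambda+2\eta+Mh\leq2\lambda$ of $x$, and its $j$th delayed value $\tilde x(s_{j})$ is within $\lambda+\eta\leq2\lambda$ of $y_{j}$. Whatever input $\mathcal{C}_{\Delta}$ applies, \eqref{eq-fail} gives
\begin{align*}
\nu^{\top}\dot{\tilde x}\geq\eps-2\Lambda\lambda\geq\eps/2.
\end{align*}
So the displacement $b:=\tilde x(t+H)-\tilde x(t')$ satisfies
\begin{align*}
\|\lambda\nu-b\|^{2}&\leq\lambda^{2}-\lambda\eps h+M^{2}h^{2}\\
&=\lambda^{2}\Big(1-\frac{\eps^{2}}{4M^{2}}\Big)\leq(\lambda-4\eta)^{2}.
\end{align*}
Therefore $\|x-\tilde x(t+H)\|\leq\lambda-2\eta$. Since $\tilde x(t+H)\in S$, some $z'\in Z$ lies within $\eta$ of it, and $\|x-z'\|<\lambda$.

The times assigned to the letters of $w^{j}$ are at least $(t+H)-\Delta+\ell H$. In the ordered case they are also at least $s_{j}=\sigma_{j}(t+H)$. Thus $w\in\Lg_{z'}^{\ell}=\Lg_{z'}$, which proves \eqref{eq-cover}.

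\subsection{Proof of Theorem \ref{thm-3}}
\label{app-3}

\emph{Step 1: A discrete model.} A \emph{keyed graph} has a finite vertex set $V$, a start $v_{0}$, a target $v_{*}\neq v_{0}$, and a set $E$ of edges $(v,a,v')\in V^{3}$ with $v\neq v'$. Such an edge leads from $v$ to $v'$ and has key $a$. A \emph{run} is a sequence $v_{0},\ldots,v_{k}$ with indices $0\leq j_{1}\leq\cdots\leq j_{k}$ such that $j_{i}<i$ and $(v_{i-1},v_{j_{i}},v_{i})\in E$.

A lossy channel system is a finite automaton whose transitions write letters to, or read letters from, an initially empty first-in first-out queue that may lose letters at any time. Reachability of a given automaton state is not decidable in primitive recursive time, even with one queue \cite{Schnoebelen}.

The same holds for reachability of $v_{*}$ in keyed graphs. Indeed, replace each write transition $\omega$ by a path through two new vertices $\omega_{1},\omega_{2}$, with all keys allowed. For each read transition, and each $\omega$ that writes the same letter, insert a path of two edges with keys $\omega_{1}$ and $\omega_{2}$. A run then matches its successive reads to earlier writes of the same letters, in strictly increasing order. Conversely, each such matching gives a run. These matchings are exactly the executions of the lossy queue.

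\emph{Step 2: The system.} Number the vertices and the edges from $1$, and let $N:=\max\{|V|,|E|\}$. Represent $v$ by the segment $R_{v}:=\{v\}\times[0,N]\times\{0\}$ with base point $b_{v}:=(v,0,0)$. Represent $e=(v,a,v')$ by the polygonal arch through
\begin{align*}
(v,e,0),\quad(v,e,1),\quad(v',e,1),\quad(v',e,0).
\end{align*}
Its two vertical legs are its \emph{entrance} and its \emph{exit}, with midpoints $m_{e}^{+}$ and $m_{e}^{-}$. Let $\pi_{e}$ be the path from $b_{v}$ to $b_{v'}$ through this arch. The union $G$ of all these sets consists of unit lattice segments $s$. Define
\begin{align*}
\Phi(x)&:=\prod_{s}\big(1-\max\{0,1-64\dist(x,s)^{2}\}^{2}\big),\\
\beta_{e}^{\pm}(x)&:=\min\{1,\max\{0,2-8\|x-m_{e}^{\pm}\|_{\infty}\}\},\\
\gamma_{e}(y)&:=\max\{-1,1-32\dist(y,R_{a})^{2}\},\\
f(x,y)&:=-c_{0}\nabla\Phi(x)+\mathbf{e}_{3}\sum_{e}\big(\beta_{e}^{+}(x)\gamma_{e}(y)-\beta_{e}^{-}(x)\big),
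\end{align*}
where $a$ is the key of $e$ and $\mathbf{e}_{3}=(0,0,1)$. Up to translation, $\Phi$ has only finitely many possible restrictions to a unit lattice cube, and each has a Lipschitz gradient. So we can fix an absolute rational $c_{0}>0$ with $\|c_{0}\nabla\Phi\|\leq1/2$. The functions $\beta_{e}^{\pm}$ have disjoint supports, so $f$ is bounded and Lipschitz with an absolute constant $c$. Let $\X:=\{b_{v_{0}}\}$. Let $\D$ be the complement of $[-1,N+1]^{3}$ together with $\{\dist(x,R_{v_{*}})<1/4\}$.

We have $\nabla\Phi\neq0$ wherever $0<\Phi<1$. This is clear if only one segment is at distance less than $1/8$ from $x$. Otherwise, all such segments share an endpoint $o$ with $\|x-o\|<1/4$. Their distances from $x$ are locally homogeneous in $x-o$, so $\nabla\Phi(x)^{\top}(x-o)>0$. Hence there is an absolute $\eps_{0}\in(0,1/8]$ with $c_{0}\|\nabla\Phi\|>\eps_{0}$ on $\{\Phi=1/2\}$.

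On the supports of $\beta_{e}^{\pm}$, the function $\Phi$ does not depend on $x_{3}$. So $\{\Phi\leq1/2\}$ is invariant when $\|d\|\leq\eps_{0}$. Every such solution stays at distance less than $1/8$ from $G$ and has speed at most $2$.

\emph{Step 3: Solutions give runs.} Let $\|d\|\leq\eps_{0}$. If $x_{3}<1/2$, then $|x_{1}-v|<1/8$ for a unique vertex $v$, and we say that $x$ is \emph{at $v$}. If $x_{3}\geq1/2$, then $x$ is near a unique arch. Let $v_{0},v_{1},\ldots$ be the vertices visited, with consecutive repetitions omitted. Let $\kappa(t)$ be the index of the last vertex visited by time $t$, with $\kappa=0$ for $t\leq0$.

Between its last visit to $v_{i-1}$ and its arrival at $v_{i}$, the solution stays near one arch $e$. At the start of this passage, $x_{3}$ reaches $1/2$ from below. So $\dot x_{3}(t_{i})>0$ at some time $t_{i}$ shortly before, at which \eqref{eq-sys} holds. Near the middle of an exit, $\dot x_{3}=-1+d_{3}<0$. Hence the solution is at the entrance of $e$, and $\gamma_{e}(y(t_{i}))>-1$. It follows that $e=(v_{i-1},a,v_{i})$ and that $x(\sigma(t_{i}))$ is at $a$. Thus the indices $j_{i}:=\kappa(\sigma(t_{i}))$ define a run. Passing between two vertices takes time at least $3/8$, so
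\begin{align}
\label{eq-lag}
i-j_{i}\leq3\Delta+2\qquad\text{if }\tau\leq\Delta.
\end{align}
Unless $x$ is at $v_{*}$, we have $\dist(x,\D)\geq1/4$. So the system is DI-safe with margin $\eps_{0}$ if $v_{*}$ is unreachable.

\emph{Step 4: Runs give solutions.} On $G$ we have $\nabla\Phi=0$. If $y=b_{a}$, where $a$ is the key of $e$, then along $\pi_{e}$ the field $f$ is zero or points forward. So, for any $\eps>0$, a tangential disturbance of norm $\eps$ drives the state through $\pi_{e}$ in finite time. Before the $i$th edge of a run, let the state rest at $b_{v_{i-1}}$ while $\sigma$ advances continuously to the arrival time at the $j_{i}$th vertex. Then hold $\sigma$ fixed while the edge is traversed. This realizes the run with a continuous, bounded, ordered delay. So the system is not DI-safe if $v_{*}$ is reachable.

\emph{Step 5: Part (ii).} Suppose that (ii) fails for $\Psi$. By Steps 3 and 4, a reachable target is then reached by a run that satisfies \eqref{eq-lag} with $\Delta=\Psi(N)$. The existence of such a run is decided by a finite search over the last $3\Psi(N)+3$ vertices and the position of $j_{i}$ among them. This takes primitive recursive time, contrary to Step 1.

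\emph{Step 6: Part (i).} Write a walk in the keyed graph as a word $v\,e_{1}\cdots e_{k}$, where $v$ is its first vertex and $k\geq0$. Runs correspond to sequences of two moves, starting from the walk $v_{0}$. One move deletes the first edge. The other appends an edge whose key is the first vertex of the walk.

Suppose that the system has a CBR family of size $s$. Let $W$ be the set of walks whose path $\pi_{e_{1}}\cdots\pi_{e_{k}}$ (the point $b_{v}$ if $k=0$) follows $\K_{q,1}$ and ends in $\{B_{q}<0\}$, for some $q$. Then $W$ contains $v_{0}$, contains no walk that ends at $v_{*}$, and is closed under the first move. It is also closed under the second move. Indeed, use the path as a history, hold $\sigma$ at its initial time, and traverse the new edge as in Step 4 with a small disturbance. Appendix \ref{app-1} shows that \eqref{eq-inv} persists from any history that satisfies it.

A nondeterministic automaton with at most $sN+1$ states accepts $W$. Apart from an initial state, its states are the triples $(q,i,v)$ with $b_{v}$ in the $i$th set of $\K_{q,1}$. On the first letter $v$, it enters any such triple. On an edge $e$ from $v$ to $v'$, it passes from $(q,i,v)$ to $(q,i',v')$ if $\pi_{e}$ follows $\K_{q,1}$ with an index map that runs from $i$ to $i'$. A triple is accepting if $B_{q}(b_{v})<0$.

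Now suppose that (i) fails for $\Psi$. Then $v_{*}$ is unreachable if and only if some automaton with at most $N\Psi(N)+1$ states accepts a set of walks that contains $v_{0}$, is closed under both moves, and has no walk ending at $v_{*}$. These conditions are inclusions between explicitly constructed regular languages. Testing them for all such automata takes primitive recursive time, again contrary to Step 1.

\subsection{Proof of Theorem \ref{thm-4}}
\label{app-4}

\emph{Step 1: A discrete problem.} Take a finite directed graph without self-loops, a start $v_{0}$ without incoming edges, a set of targets not containing $v_{0}$, and a relation $\mathcal{R}$ on the vertices. Call a walk $v_{0},\ldots,v_{k}$ \emph{valid} if $v_{k}$ is a target and, for some integer $l\geq0$,
\begin{align}
\label{eq-valid}
(v_{i},v_{\max\{i-l,0\}})\in\mathcal{R}\qquad\text{for }1\leq i\leq k.
\end{align}

Halting reduces to the existence of a valid walk. We may assume that the machine never moves left of its first cell and does not start in a halting state. Write its successive configurations on $l-1$ cells, each followed by a wall $\#$, as one sequence $w_{1}w_{2}\cdots$, and put $w_{0}=\#$. The machine state is attached to the scanned symbol, and a head that meets a wall disappears. Then $w_{i+l}=\rho(w_{i-1},w_{i},w_{i+1})$ for a rule $\rho$ that does not depend on $l$. The machine halts if and only if a halting state appears for some $l\geq2$.

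Let each vertex other than $v_{0}$ carry a triple $(w_{i-1},w_{i},w_{i+1})$, a parity bit and a flag. The edges force consecutive triples to overlap and the parity to alternate. They also force the sequence to begin with $\#$, a blank initial configuration of arbitrary length, and a wall. The flag is set exactly up to that wall. Relate flagged vertices only to $v_{0}$. Relate an unflagged vertex with middle symbol $a$ to the vertices whose triple $\rho$ maps to $a$. The targets are the vertices whose middle symbol carries a halting state. Then \eqref{eq-valid} forces $l$ to be the length of the flagged part and imposes the recursion. So a valid walk exists exactly when the machine halts.

\emph{Step 2: The system.} Embed the graph as in Appendix \ref{app-3}, with $\gamma_{e}\equiv1$. Below, $x$ and $y$ denote the first three coordinates of the current and delayed states. Let $P_{e}$ be the closed horizontal disc of radius $1/8$ centered at $m_{e}^{+}$, and let $P:=\bigcup_{e}P_{e}$. For an edge $e$ that ends at $v$, let $Y_{e}$ be the union of the discs $P_{e'}$ such that $e'$ ends at some $v'$ with $(v,v')\in\mathcal{R}$. Add $b_{v_{0}}$ to $Y_{e}$ if $(v,v_{0})\in\mathcal{R}$.

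Fix a rational $\delta\in(0,(1-\mu)/100]$. Call $(x,y)$ a \emph{mismatch} if
\begin{itemize}
\item $x\in P_{e}$ and $\dist(y,Y_{e})\geq\delta$ for some $e$; or
\item $y\in P$ and $\dist(x,P)\geq\delta$.
\end{itemize}
Let $\varrho(x,y)$ be the distance to the set of mismatches in the norm $\max\{\|x\|,\|y\|\}$. Add a fourth coordinate, with zero initial history and dynamics
\begin{align*}
\dot x_{4}=\varphi(x_{4})+C\max\{0,1-4\varrho(x,y)/\delta\}+d_{4}.
\end{align*}
Here $C:=2+192/\delta$. The function $\varphi$ interpolates linearly the values $1,0,1,-C-1$ at $-1,0,2,3$, and is constant outside $[-1,3]$. Let $\D$ be the complement of $[-1,N+1]^{3}\times[-2,4]$, together with the states for which $x_{4}<1$ and $\dist(x,R_{v})<1/4$ for some target $v$. All data are semialgebraic and computable, and the right-hand side is Lipschitz.

For $\|d\|\leq\eps_{0}$, the intervals $[-1,3]$ and $[2,3]$ are invariant for $x_{4}$. The slope of $\sigma$ lies in $[1-\mu,2]$, so $y$ has speed at most $4$. After a mismatch, the forcing term is therefore at least $C/2$ for a time $\delta/32$. Thus $x_{4}$ reaches $2$ within this time and never falls below $2$ again.

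\emph{Step 3: A valid walk destroys safety.} Given $\eps>0$, choose $T$ large. Traverse the path of the $i$th edge during $[(i-1)T,iT]$ with $\|d\|\leq\eps$ and $d_{4}=0$. By waiting on horizontal segments, we can climb every entrance with the same timing within its interval. Take the constant delay $\tau=lT$. Whenever $x$ climbs the $i$th entrance, $y$ is at $b_{v_{0}}$ if $i\leq l$, and otherwise at the same height on the $(i-l)$th entrance. Whenever $y$ climbs an entrance, so does $x$, at the same height. By \eqref{eq-valid}, $\varrho\geq\delta/4$ throughout. So $x_{4}\equiv0$, and the solution enters $\D$.

\emph{Step 4: Loss of the margin gives a valid walk.} Let $\|d\|\leq\eps_{0}$. For $|x_{3}-1/2|\leq1/8$, we have $\dot x_{3}\geq7/8$ on entrances and $\dot x_{3}\leq-7/8$ on exits. So $x$ meets $P$ at times $t_{1}<t_{2}<\cdots$, along the edges $e_{1},e_{2},\ldots$ of a walk $v_{0},v_{1},\ldots$. Moreover, $t_{i+1}-t_{i}\geq3/4$. If $\dist(x(t),P_{e})\leq\delta$, then $|t-t_{i}|\leq2\delta$ for some $i$ with $e_{i}=e$.

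Suppose that the state is at distance less than $\eps_{0}$ from $\D$ at time $T$. Then $x(T)$ is at a target $v_{k}$, with $T\geq t_{k}+3/8$, and $x_{4}(T)<2$. So no mismatch occurs on $[0,t_{k}]$. For each $i\leq k$, one of the following therefore holds.
\begin{enumerate}[(A)]
\item $(v_{i},v_{0})\in\mathcal{R}$ and $\|y(t_{i})-b_{v_{0}}\|<\delta$. Since $v_{0}$ is never revisited, this implies $\sigma(t_{i})<t_{1}-1/8$.
\item $(v_{i},v_{j})\in\mathcal{R}$ and $|\sigma(t_{i})-t_{j}|\leq2\delta$ for a unique $j=j(i)$.
\end{enumerate}
Since $\sigma$ increases, the indices of type (A) form an initial segment $\{1,\ldots,l\}$. If $l=k$, then \eqref{eq-valid} holds. Otherwise, $j(i)$ is strictly increasing for $l<i\leq k$, because
\begin{align*}
\sigma(t_{i+1})-\sigma(t_{i})\geq\tfrac34(1-\mu)>4\delta.
\end{align*}
It also omits no index $j<j(k)$. Indeed, $t_{j}=\sigma(t)$ for some $t\in(0,t_{k})$. There is no mismatch at $t$, so $|t-t_{i}|\leq2\delta$ for some $i\leq k$. Then $|\sigma(t_{i})-t_{j}|\leq4\delta$, so $i$ is of type (B) and $j(i)=j$. Hence $j(i)=i-l$, and the walk is valid.

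Thus the system is DI-safe with margin $\eps_{0}$ if the machine does not halt, and by Step 3 it is not DI-safe if the machine halts.

\end{document}
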